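\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\Si}{Si}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[On Vinnicombe's metric over the measure algebra]{On Vinnicombe's metric over the measure algebra: singular impulse responses and Wiener--Hopf operators}
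\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\calM$ be the ring of Laplace transforms of all finite complex measures on $[0,+\infty)$, with singular nonatomic parts allowed. We prove that the Toeplitz operator formula proposed by Vinnicombe is a metric on the scalar plants having a coprime factorization over $\calM$. It extends the $\nu$-metric $d_{\calA_+}$, induces the gap topology, and satisfies Vinnicombe's robustness inequality for $H^\infty$ closed loop stability. The proof rests on two results about an arbitrary finite measure $m$ on $\mR$. First, the uniform distance from $\widehat m$ to $\calM$ equals its distance to $H^\infty$. Second, the Wiener--Hopf operator with kernel $m$ is invertible on $L^2(0,\infty)$ if and only if $\widehat m$ is bounded away from zero and its phase has a uniform mean. We also show that among the rings of $L^p$-stable transfer functions, $1\le p<\infty$, Vinnicombe's formula gives a metric only for $p=1$, where the ring is $\calM$.
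\end{abstract}

\maketitle

\section{Introduction}

In the factorization approach to control, the stable transfer functions form an integral domain $R$, and plants and controllers are fractions over $R$. The {\em stabilization problem} for a plant $P$ asks for a controller $C$ such that
$$
H(P,C)=\begin{bmatrix}P\\1\end{bmatrix}(1-CP)^{-1}\begin{bmatrix}-C&1\end{bmatrix}
$$
has its entries in $R$. Since $P$ is only a model, one also wants a metric on plants which tells how far $P$ may move before $C$ stops working. For rational plants this is provided by the $\nu$-metric of Vinnicombe \cite{Vin}. It equals the chordal distance $\kappa$ between the two frequency responses if a certain winding number vanishes, and it equals $1$ otherwise.

For nonrational plants Vinnicombe suggested replacing the winding number by the Fredholm index of a Toeplitz operator. We denote the resulting function by $d_T$. Ball and Sasane \cite{BalSas2} proved that $d_T$ is a metric over the algebra $QA$, which contains no delays, and left the case of $H^\infty$ open. In \cite{BalSas} they constructed a $\nu$-metric $d_{\calA_+}$ over the ring $\calA_+$ of Laplace transforms of measures without a singular nonatomic part. It uses an index with values in $\mR\times\mZ$, and it induces the gap topology \cite{Sas0}. Another function $d_{H^\infty}$, based on winding numbers in annuli, was introduced in \cite{Sas}. Rupp and Sasane \cite{RupSas} compared the two over $\calA_+$, and found that $d_{H^\infty}$ does not extend $d_{\calA_+}$.

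Between the two rings in their comparison lies the ring $\calM$ of Laplace transforms of {\em all} finite measures on $[0,+\infty)$, that is, of all causal convolution systems that are bounded-input bounded-output (BIBO) stable. We ask whether the exclusion of singular parts is needed: does $d_{\calA_+}$ extend to a $\nu$-metric over $\calM$? The examples in Section~\ref{sec_examples} show that neither construction carries over. The function $d_{H^\infty}$ violates the triangle inequality, and singular parts produce Nyquist curves which have average winding number zero and yet wind infinitely often.

We prove that the extension nevertheless exists for scalar plants, and that it is given by $d_T$ (Theorem~\ref{thm_metric}). The main work is in Section~\ref{sec_WH}. For every finite measure $m$ on $\mR$ we show that
$$
\dist(\widehat m,\calM)=\dist(\widehat m,H^\infty)
$$
in the supremum norm (Theorem~\ref{thm_nehari}). We deduce that the Wiener--Hopf operator with kernel $m$ is invertible on $L^2(0,\infty)$ exactly when $\inf|\widehat m|>0$ and the moving averages of $\arg\widehat m$ converge uniformly to a constant (Theorem~\ref{thm_WH}). Another consequence is that requiring a BIBO stable closed loop does not lower the optimal stability margin (Corollary~\ref{cor_margin}). In Section~\ref{sec_Lp} we show that if $L^1$-stability is replaced by $L^p$-stability with $1<p<\infty$, then $d_T$ is not a metric, and no metric with values $\kappa$ or $1$ induces the gap topology.

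The invertibility criterion is classical for kernels without a singular nonatomic part \cite{CobDou,GohFel}. The distance formula has known counterparts for continuous and for almost periodic symbols \cite{Gar,RSW}. Arbitrary measure kernels were treated on $L^1(0,\infty)$ by Douglas and Taylor \cite{DouTay}, using Taylor's description \cite{Tay} of the invertible measures; see \cite{SasN} for the associated Nyquist criterion. That theory requires invertibility in the measure algebra. By the Wiener--Pitt phenomenon \cite{WiePit}, this does not follow from $\inf|\widehat m|>0$, which is all that a bound on $\kappa$ supplies. Analytic functions and Toeplitz operators on strictly ergodic flows are studied in \cite{Muh,CMX}. Our setting is related, but the flow behind it is not minimal.

\section{Recap of the $\nu$-metrics and of Toeplitz operators}

\subsection{The notation $\calM$, $\calM_p$ and $\calB$}\label{sub_B}
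$H^\infty$ and $H^2$ are the Hardy spaces of the right half plane. We identify $f\in H^\infty$ with $y\mapsto f(iy)$ in $L^\infty=L^\infty(\mR)$. The norm $\|\cdot\|_\infty$ and $\dist$ always refer to $L^\infty$. The group of units of a ring $R$ is $\inv R$. Unless stated otherwise, a measure is a finite complex Borel measure on $\mR$, and
$$
\widehat m(y)=\int e^{-iyt}\,dm(t).
$$
Thus $\calM\subset H^\infty$ consists of the $\widehat m$ with $m$ carried by $[0,\infty)$. For $1\le p<\infty$, $\calM_p$ is the ring of those $f\in H^\infty$ whose input-output operator on $L^2(0,\infty)$ is bounded in the $L^p$ norm on $L^2\cap L^p$. So $\calM_1=\calM\subset\calM_p$ and $\calM_2=H^\infty$.

Let $\calB$ be the uniform closure of the set of all $\widehat m$. It is a translation invariant unital $C^*$-algebra of uniformly continuous functions. Hence $F\in\calB$ is invertible if and only if $\inf|F|>0$. The group $\exp\calB$ is the component of $1$ in $\inv\calB$. It contains the positive invertible elements, and also $1+\eta$ whenever $\eta\in\calB$ and $\|\eta\|_\infty<1$. A {\em phase} of $F\in\inv\calB$ is a continuous $\phi:\mR\to\mR$ with $F=|F|e^{i\phi}$.

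\begin{definition}
A continuous function $\phi$ on $\mR$ has a {\em uniform mean} if
$$
(A_L\phi)(y):=\frac1{2L}\int_{-L}^L\phi(y+v)\,dv
$$
converges to a constant as $L\to\infty$, uniformly in $y\in\mR$.
\end{definition}

We have $(A_L\widehat m)(y)=\int e^{-iyt}\frac{\sin Lt}{Lt}\,dm(t)\to m(\{0\})$ uniformly, by dominated convergence. So every element of $\calB$ has a uniform mean.

\subsection{The notation $\mS(R)$, $G$, $\kappa$ and $\mu_{P,C}$}
For a unital subalgebra $R$ of $H^\infty$, $\mS(R)$ is the set of fractions $P=N/D$ with $N,D\in R$, $D\neq0$ and $NR+DR=R$. We call $G=(N,D)^\top$ a {\em coprime column} of $P$ over $R$, and put $\widetilde G=\begin{bmatrix}-D&N\end{bmatrix}$. The column is unique up to a factor from $\inv R$. We do not require it to be normalized.

For $V_1,V_2\in(L^\infty)^2$ whose Euclidean lengths are bounded away from zero, set
$$
\angle(V_1,V_2)=\operatorname*{ess\,sup}\ \arccos\frac{|V_1^*V_2|}{|V_1||V_2|}.
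$$
The {\em chordal distance} of $P_1,P_2\in\mS(H^\infty)$ is
$$
\kappa(P_1,P_2)=\sin\angle(G_1,G_2)=\left\|\frac{P_1-P_2}{\sqrt{1+|P_1|^2}\sqrt{1+|P_2|^2}}\right\|_\infty .
$$
For normalized columns this is $\|\widetilde G_2G_1\|_\infty$. Clearly
\begin{equation}\label{eq_kappa}
\kappa(P_1,P_2)\le\|P_1-P_2\|_\infty,\qquad \kappa(P_1,P_2)\le\|1/P_1-1/P_2\|_\infty,
\end{equation}
the latter for nonzero plants.

If $C\in\mS(H^\infty)$ has the coprime column $(X,Y)^\top$, put $\widetilde K=\begin{bmatrix}-X&Y\end{bmatrix}$. Then $H(P,C)=G(\widetilde KG)^{-1}\widetilde K$, and this matrix has entries in $H^\infty$ exactly when $\widetilde KG\in\inv H^\infty$. In that case the {\em stability margin} is
$$
\mu_{P,C}=\|H(P,C)\|_\infty^{-1}=\cos\angle(\widetilde K^*,G).
$$
Otherwise $\mu_{P,C}=0$.

\subsection{The gap topology}
We use the following description \cite{Zhu,GeoSmi}. Let $G$ be a coprime column of $P$ over $H^\infty$. Then $P_n\to P$ in the gap metric if and only if the $P_n$ have coprime columns $G_n$ over $H^\infty$ with $\|G_n-G\|_\infty\to0$. Subsets of $\mS(H^\infty)$ carry the relative topology.

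\subsection{The metric $d_{\calA_+}$}\label{sub_dA}
Let $\calA$ consist of the $\widehat m$ for which $m$ has no singular nonatomic part, so that $\calA_+=\calA\cap\calM$. If $F\in\calA$ and $\inf|F|>0$, then $F\in\inv\calA$. By Bohr's mean motion theorem, applied to the almost periodic part of $F$, a phase of $F$ has the form
\begin{equation}\label{eq_phaseA}
\phi(y)=\lambda y+\phi_1(y)+\phi_2(y).
\end{equation}
Here $\phi_1$ is almost periodic, and $\phi_2$ has finite limits at $\pm\infty$ with $\phi_2(+\infty)-\phi_2(-\infty)=2\pi n$. The index of \cite{BalSas,RupSas} is $W(F)=(\lambda,n)\in\mR\times\mZ$. With normalized columns over $\calA_+$, one sets $d_{\calA_+}(P_1,P_2)=\kappa(P_1,P_2)$ if $G_1^*G_2\in\inv\calA$ and $W(G_1^*G_2)=(0,0)$, and $d_{\calA_+}(P_1,P_2)=1$ otherwise.

\subsection{The function $d_T$}
Let $\Pi$ be the orthogonal projection of $L^2$ onto $H^2$. For $F\in L^\infty$ and $g\in H^2$, put $T_Fg=\Pi(Fg)$ and $\Gamma_Fg=(I-\Pi)(Fg)$. If $F=\widehat m$, then in the time domain these operators send $g\in L^2(0,\infty)$ to the restrictions of $m*g$ to $(0,\infty)$ and to $(-\infty,0)$, respectively. So $T_{\widehat m}$ is the Wiener--Hopf operator with kernel $m$. We need these classical facts \cite{Dou,Nik}.
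\begin{itemize}
\item[(T1)] $T_F$ is Fredholm of index $0$ if and only if it is invertible, and then $F\in\inv L^\infty$.
\item[(T2)] $T_{\overline fFg}=T_f^*T_FT_g$ for $f,g\in H^\infty$. Also, $T_f$ is invertible if and only if $f\in\inv H^\infty$.
\item[(T3)] (Nehari) $\|\Gamma_F\|=\dist(F,H^\infty)$.
\end{itemize}

\begin{definition}[\cite{Vin}; see also \cite{BalSas2}]
For $P_1,P_2\in\mS(H^\infty)$,
$$
d_T(P_1,P_2)=\begin{cases}\kappa(P_1,P_2)&\text{if $T_{G_1^*G_2}$ is Fredholm of index $0$,}\\ 1&\text{otherwise.}\end{cases}
$$
\end{definition}

By (T2) the choice of coprime columns is immaterial. The function $d_T$ is symmetric. Since $T_{G^*G}$ is positive and invertible, $d_T$ vanishes exactly on the diagonal. Since the invertible operators form an open set, we also have
\begin{equation}\label{eq_gap_dT}
P_n\to P\text{ in the gap topology}\quad\Longrightarrow\quad d_T(P,P_n)\to0 .
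\end{equation}

\section{Examples showing that neither $d_{H^\infty}$ nor $W$ serves over $\calM$}\label{sec_examples}

\subsection{Three plants for $d_{H^\infty}$}
In \cite{Sas,RupSas} the function $s\mapsto G_1(s)^*G_2(s)$ is transplanted to the unit disk. If it is bounded away from zero on some annulus $\rho<|z|<1$ and has winding number $0$ there, then $d_{H^\infty}(P_1,P_2)=\kappa(P_1,P_2)$. Otherwise $d_{H^\infty}(P_1,P_2)=1$.

For $|\omega|=1$, the plant $P_\omega=3\omega e^{-s}$ has the normalized column $G_\omega=(3\omega e^{-s},1)^\top/\sqrt{10}$, and
$$
G_\omega(s)^*G_{\omega'}(s)=\tfrac1{10}\big(1+9\,\overline\omega\omega'e^{-2\operatorname{Re}s}\big).
$$
If $\omega'=-\omega$, this vanishes on a vertical line, so the distance is $1$. This is the example of \cite[Section~3]{RupSas}. If $\omega'=i\omega$, the real part is $1/10$ everywhere, so the distance is $\kappa=3\sqrt2/10$. Hence
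$$
d_{H^\infty}(3e^{-s},3ie^{-s})+d_{H^\infty}(3ie^{-s},-3e^{-s})<1=d_{H^\infty}(3e^{-s},-3e^{-s}).
$$
Thus, contrary to \cite[Theorem~3.15]{Sas}, $d_{H^\infty}$ is not a metric, even on $\mS(\calA_+)$. The argument of \cite{BalSas} invoked there needs $G^*G=1$ on the annulus, whereas normalization gives this only on the boundary.

\subsection{A pair of plants with logarithmic winding}

\begin{proposition}
There are $P_1,P_2\in\calM$, with compactly supported impulse responses and with $\kappa(P_1,P_2)$ as small as we please, such that $G_1^*G_2$ has the phase
$$
\frac{2\pi}{\log4}\,\operatorname{sgn}(y)\log(1+|y|)+O(1).
$$
\end{proposition}

\begin{proof}
Let $\chi$ be a smooth real function equal to $0$ on $(-\infty,-\frac13]$ and to $2\pi$ on $[\frac13,\infty)$. Then $\psi=e^{i\chi}-1$ is supported in $[-\frac13,\frac13]$, and it is the transform of a Schwartz function $g$.

For $0<\eps<\frac12$, the Riesz product $\prod_{k\ge1}(1+2\eps\cos4^kt)$ is a positive periodic measure $\sum_n c_ne^{int}$. Here $c_0=1$, $c_{\pm4^k}=\eps$, and $0\le c_n\le\eps^2$ for all other $n$ \cite[Chapter~V]{Kat}. Its product with $g$ is a finite measure with the transform $\sum_nc_n\psi(y-n)$. Subtracting $\psi$, dividing by $\eps$ and letting $\eps\to0$, we see that
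$$
U(y)=1+\sum_{k\ge1}\big(\psi(y-4^k)+\psi(y+4^k)\big)
$$
belongs to $\calB$. It is unimodular. Its phase rises by $2\pi$ near each of the points $\pm4^k$ and is constant in between.

Choose $m$ carried by some $[-L,L]$ with $\|U-\widehat m\|_\infty<\frac14$. For $a\ge2$ put $P_1=ae^{-iLy}$, $P_2=ae^{-iLy}\widehat m$ and $G_j=(P_j,1)^\top$. Then $\kappa(P_1,P_2)\le3/a$ by \eqref{eq_kappa}, and $G_1^*G_2=1+a^2\widehat m=a^2U(1+\eta)$ with $\|\eta\|_\infty\le\frac12$.
\end{proof}

This phase is not a linear function plus a bounded one. It therefore lies outside the scope of \eqref{eq_phaseA}, and also of Taylor's index for invertible measures \cite{Tay}.

\section{An alternative expression for the index condition}\label{sec_WH}

\subsection{Nehari's problem over $\calM$}
For $h\in L^\infty$ or $h\in L^1$, let $\spec h$ be the support of the distribution whose transform is $h$. Thus $H^\infty=\{h\in L^\infty:\spec h\subset[0,\infty)\}$. For $k\in L^1$, $\spec k$ is the support of $\check k(t)=\int k(y)e^{iyt}\,dy$, and
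\begin{equation}\label{eq_conv}
\widehat m*k\ \text{ is the transform of the measure }\ \check k\,m .
\end{equation}

The first step replaces an arbitrary bounded approximant by the transform of a measure, at the price of slightly enlarging the spectrum.

\begin{lemma}\label{lem_patch}
Let $F\in\calB$, let $h\in L^\infty$ with $\spec h\subset[a,\infty)$, and let $\eps,\delta>0$. Then there is a measure $m$ carried by $[a-\eps,\infty)$ such that
$$
\|F-\widehat m\|_\infty<\|F-h\|_\infty+\delta .
$$
\end{lemma}

\begin{proof}
Take a Schwartz function $\psi\ge0$ with $\int\psi=1$ and $\spec\psi\subset[-\eps,\eps]$. Fix $\eta>0$ with $(3+2\|F\|_\infty)\eta<\delta$, and choose $L$ with $\int_{|v|>L}\psi<\eta$. By uniform continuity there are $v_1,\dots,v_n$ such that each $v\in[-L,L]$ satisfies $\|F(\cdot+v)-F(\cdot+v_l)\|_\infty<\eta$ for some $l$.

The map $\Phi(u)=(F(u+v_1),\dots,F(u+v_n))$ has bounded range in $\mC^n$. Cover the closure of the range by finitely many open balls of radius $\eta$ in the maximum norm, centred at points $\Phi(u_j)$. Let $(\chi_j)$ be a continuous partition of unity subordinate to this cover. By the Stone--Weierstrass theorem, the functions $\rho_j=\chi_j\circ\Phi$ lie in $\calB$. They are nonnegative, their sum is $1$, and
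\begin{equation}\label{eq_local}
\rho_j(u)\ne0,\ |v|\le L\quad\Longrightarrow\quad|F(u+v)-F(u_j+v)|<3\eta .
\end{equation}

Put $k_j(v)=\psi(v)h(u_j+v)$. Then $k_j\in L^1$ and $\spec k_j\subset[a-\eps,\infty)$. With $H=\sum_j\rho_j*k_j$ we have
$$
F(y)-H(y)=\sum_j\int\rho_j(y-v)\psi(v)\Big(\big[F(y)-F(u_j+v)\big]+(F-h)(u_j+v)\Big)dv .
$$
The weights $\rho_j(y-v)\psi(v)\,dv$ have total mass $1$, of which less than $\eta$ lies in $|v|>L$. Applying \eqref{eq_local} with $u=y-v$ gives
$$
\|F-H\|_\infty\le3\eta+2\|F\|_\infty\eta+\|F-h\|_\infty<\|F-h\|_\infty+\delta .
$$
The strict inequality persists if each $\rho_j$ in $H$ is replaced by a sufficiently close $\widehat{m_j}$. By \eqref{eq_conv}, $m=\sum_j\check k_jm_j$ is the required measure.
\end{proof}

With $a=0$, the lemma gives approximants that anticipate by at most $\eps$ units of time. Their anticipating parts need not be small. We remove them by averaging over widely separated values of $\eps$.

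\begin{theorem}\label{thm_nehari}
For every $F\in\calB$, $\ \dist(F,\calM)=\dist(F,H^\infty)$.
\end{theorem}

\begin{proof}
Only the inequality $\le$ needs proof. We first obtain it up to a constant. Fix a Schwartz function $k$ such that $\check k=1$ on $[-1,1]$ and $\spec k\subset(-2,2)$. Put $k_\eps(y)=\eps k(\eps y)$ and $c_0=1+\|k\|_{L^1}$. We claim that
\begin{equation}\label{eq_rough}
\dist(F,\calM)\le c_0\dist(F,H^\infty)\qquad(F\in\calB).
\end{equation}
Both sides are continuous in $F$ and are unchanged when an element of $\calM$ is added to $F$. Moreover, $|m|((-2\eps,0))\to0$ as $\eps\to0$ for every measure $m$. So we may assume that $F=\widehat m$, with $m$ carried by $(-\infty,-2\eps]$ for some $\eps>0$. Then $F*k_\eps=0$. If $h\in H^\infty$, the function $h'=h-h*k_\eps$ has its spectrum in $[\eps,\infty)$, and
$$
\|F-h'\|_\infty=\|(F-h)-(F-h)*k_\eps\|_\infty\le c_0\|F-h\|_\infty .
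$$
Lemma~\ref{lem_patch}, applied to $h'$ with $a=\eps$, now gives \eqref{eq_rough}.

Next let $F\in\calB$ and $\gamma>\dist(F,H^\infty)$. We construct numbers $1=\eps_1>\eps_2>\dots>0$ and measures $m_j$ such that
$$
\|F-\widehat{m_j}\|_\infty<\gamma,\qquad m_j\text{ is carried by }[-\eps_j,-2\eps_{j+1}]\cup[0,\infty).
$$
Given $\eps_j$, Lemma~\ref{lem_patch} provides a measure on $[-\eps_j,\infty)$ satisfying the inequality. We choose $\eps_{j+1}<\eps_j/2$ so small that the inequality survives the removal of the mass in $(-2\eps_{j+1},0)$.

Let $\Gamma_j:L^2(0,\infty)\to L^2(-\infty,0)$ be the Hankel operator with kernel $m_j$. Its norm is at most $M:=\|F\|_\infty+\gamma$. On either half line, let $Q_j$ be multiplication by the indicator function of $\{|t|<\eps_j\}$, and put $E_j=Q_j-Q_{j+1}$. Since $m_j$ has no mass to the left of $-\eps_j$, we have $\Gamma_j=Q_j\Gamma_jQ_j$. Since it has no mass in $(-2\eps_{j+1},0)$, we have $Q_{j+1}\Gamma_jQ_{j+1}=0$. Hence
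$$
\sum_{j=1}^n\Gamma_j=\sum_{j=1}^nE_j\Gamma_j+\sum_{j=1}^nQ_{j+1}\Gamma_jE_j .
$$
The projections $E_j$ are mutually orthogonal, so the first sum on the right has norm at most $M\sqrt n$. By taking adjoints, so does the second.

The average $H_n=\frac1n\sum_{j=1}^n\widehat{m_j}$ satisfies $\|F-H_n\|_\infty<\gamma$, and (T3) gives $\dist(H_n,H^\infty)\le2M/\sqrt n$. Applying \eqref{eq_rough} to $H_n$, we obtain
$$
\dist(F,\calM)\le\gamma+\frac{2c_0M}{\sqrt n}.
$$
Let $n\to\infty$, and then let $\gamma$ decrease to $\dist(F,H^\infty)$.
\end{proof}

\subsection{Wiener--Hopf operators with measure kernels}

\begin{lemma}\label{lem_exp}
If $h\in\calB$, $\eta\in L^\infty$ and $\|\eta\|_\infty<1$, then $T_{e^h(1+\eta)}$ is invertible.
\end{lemma}

\begin{proof}
Write $h=\widehat m+r$, with $\|r\|_\infty$ so small that $\|e^r(1+\eta)-1\|_\infty<1$. Splitting $m$ at the origin gives $\widehat m=\overline f+g$ with $f,g\in\calM$. By (T2), $T_{e^h(1+\eta)}=T_{e^f}^*\,T_{e^r(1+\eta)}\,T_{e^g}$, and all three factors are invertible.
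\end{proof}

In the next proof, the passage from invertibility to distances is that of the Widom--Devinatz theorem \cite{Dev,Dou}.

\begin{theorem}\label{thm_WH}
For $F\in\calB$, and in particular for the transform of any measure, the following are equivalent:
\begin{enumerate}
\item $T_F$ is invertible;
\item $F\in\exp\calB$;
\item $\inf|F|>0$, and a phase of $F$ has a uniform mean.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem_exp} gives (2)$\Rightarrow$(1). If $F=e^h$ with $h\in\calB$, then $\operatorname{Im}h\in\calB$ is a phase of $F$, and so (2)$\Rightarrow$(3).

(1)$\Rightarrow$(2). By (T1), $U=F/|F|$ lies in $\calB$. Write $|F|=\overline oo$ with an outer function $o\in\inv H^\infty$. Then (T2) shows that $T_U$ is invertible, and hence so is its adjoint $T_{\overline U}$. Since $T_U^*T_U+\Gamma_U^*\Gamma_U=I$, we have $\|\Gamma_U\|<1$, and similarly $\|\Gamma_{\overline U}\|<1$. By (T3) and Theorem~\ref{thm_nehari}, there are $f,g\in\calM$ with
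$$
\|U-f\|_\infty<1,\qquad\|\overline U-g\|_\infty<1 .
$$
So $\overline Uf$ and $Ug$ belong to $\exp\calB$, as does their product $fg$. Lemma~\ref{lem_exp} and (T2) give $fg\in\inv H^\infty$, whence $f\in\inv H^\infty$.

Let $f=\widehat m$. For $0\le x<\infty$, the function $y\mapsto f(x+iy)$ is the transform of $e^{-xt}\,dm(t)$. These functions form a continuous path in $\calB$, which converges to the constant $m(\{0\})$ as $x\to\infty$. Their moduli have a common positive lower bound, because $f\in\inv H^\infty$. Hence $f\in\exp\calB$, and so $F=|F|\,f\,(\overline Uf)^{-1}\in\exp\calB$.

(3)$\Rightarrow$(2). We argue as in the almost periodic case. Let $U=F/|F|=e^{i\phi}$ and $\Delta_v=\phi(\cdot+v)-\phi$. For small $|v|$, the function $U(\cdot+v)\overline U\in\calB$ is uniformly close to $1$, and $\Delta_v$ is its principal argument. So $v\mapsto\Delta_v$ is a continuous $\calB$-valued map near $0$. The identity $\Delta_{v+w}=\Delta_v(\cdot+w)+\Delta_w$ extends this to all of $\mR$. Therefore
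$$
A_L\phi-\phi=\frac1{2L}\int_{-L}^L\Delta_v\,dv\in\calB .
$$
Since $A_L\phi$ converges uniformly to a constant, $\phi\in\calB$. Thus $F=\exp(\log|F|+i\phi)\in\exp\calB$.
\end{proof}

In particular, the symbols in $\calB$ of invertible Toeplitz operators form a group. Together with (T2), the theorem also gives a Nyquist criterion: $f\in\calM$ is invertible in $H^\infty$ if and only if it satisfies (3).

\section{The metric $d_T$ on plants over $\calM$}

Let $\mS_\calB$ be the set of plants in $\mS(H^\infty)$ having a coprime column over $H^\infty$ whose entries lie in $\calB$. It contains $\mS(\calM)$. The following computation is taken from \cite{Vin,BalSas}.

\begin{lemma}\label{lem_angle}
Let $\alpha=\angle(V_1,V_2)$ and $\beta=\angle(V_2,V_3)$ satisfy $\alpha+\beta<\pi/2$. Then $\angle(V_1,V_3)\le\alpha+\beta$, and
$$
V_1^*V_3=\frac{(V_1^*V_2)(V_2^*V_3)}{|V_2|^2}\,(1+\eta)\quad\text{with}\quad\|\eta\|_\infty<1 .
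$$
\end{lemma}

\begin{proof}
Split $V_1$ and $V_3$ pointwise into components parallel and orthogonal to $V_2$. The parallel components contribute the displayed fraction to $V_1^*V_3$, and its modulus is at least $|V_1||V_3|\cos\alpha\cos\beta$. The orthogonal components contribute at most $|V_1||V_3|\sin\alpha\sin\beta$ in modulus. So $|V_1^*V_3|\ge|V_1||V_3|\cos(\alpha+\beta)$ and $\|\eta\|_\infty\le\tan\alpha\tan\beta<1$.
\end{proof}

\begin{theorem}\label{thm_metric}
The function $d_T$ is a metric on $\mS_\calB$, and hence on $\mS(\calM)$. It has the following properties.
\begin{enumerate}
\item Let $G_1,G_2$ be coprime columns with entries in $\calB$. If $\inf|G_1^*G_2|>0$ and a phase of $G_1^*G_2$ has a uniform mean, then $d_T(P_1,P_2)=\kappa(P_1,P_2)$. Otherwise $d_T(P_1,P_2)=1$.
\item On $\mS(\calA_+)$, $d_T=d_{\calA_+}$.
\item For $P_1,P_2\in\mS_\calB$ and $C\in\mS(H^\infty)$,
$$
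\arcsin\mu_{P_2,C}\ge\arcsin\mu_{P_1,C}-\arcsin d_T(P_1,P_2).
$$
\item $d_T$ induces the gap topology on $\mS_\calB$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) follows from (T1) and Theorem~\ref{thm_WH}. The phase \eqref{eq_phaseA} has a uniform mean exactly when $\lambda=0$ and $n=0$, which gives (2).

To show that $d_T$ is a metric, it remains to check the triangle inequality. Let $P_1,P_2,P_3\in\mS_\calB$, $\alpha=\arcsin d_T(P_1,P_2)$ and $\beta=\arcsin d_T(P_2,P_3)$. If $\alpha+\beta\ge\pi/2$, then $\sin\alpha+\sin\beta\ge1$ and we are done. Otherwise both distances are less than $1$, so Theorem~\ref{thm_WH} gives $G_1^*G_2,\,G_2^*G_3\in\exp\calB$. Apply Lemma~\ref{lem_angle} to $G_1,G_2,G_3$. The function $\eta$ lies in $\calB$, and so $G_1^*G_3\in\exp\calB$. Consequently,
$$
d_T(P_1,P_3)=\kappa(P_1,P_3)\le\sin(\alpha+\beta)\le\sin\alpha+\sin\beta .
$$

For (3) and (4), let $\widetilde K$ be any row over $H^\infty$ such that
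\begin{equation}\label{eq_hyp}
\widetilde KG_1\in\inv H^\infty,\qquad\angle(\widetilde K^*,G_1)+\arcsin d_T(P_1,P_2)<\pi/2 .
\end{equation}
By Lemma~\ref{lem_angle} and Theorem~\ref{thm_WH}, the $H^\infty$ function $\widetilde KG_2/\widetilde KG_1$ equals $e^h(1+\eta)$, with $h\in\calB$ and $\|\eta\|_\infty<1$. Lemma~\ref{lem_exp} and (T2) show that it is invertible in $H^\infty$. Thus
\begin{equation}\label{eq_concl}
\widetilde KG_2\in\inv H^\infty,\qquad\angle(\widetilde K^*,G_2)\le\angle(\widetilde K^*,G_1)+\arcsin d_T(P_1,P_2).
\end{equation}
If the right side of (3) is positive, then the row of $C$ satisfies \eqref{eq_hyp}, and \eqref{eq_concl} is the assertion. Otherwise (3) is trivial.

One half of (4) is \eqref{eq_gap_dT}. For the other half, suppose that $d_T(P,P_n)\to0$, and choose a row with $\widetilde KG=1$. By \eqref{eq_concl}, $\widetilde KG_n\in\inv H^\infty$ for large $n$. So we may rescale $G_n$ to a coprime column over $H^\infty$ with $\widetilde KG_n=1$. Write pointwise $G_n=c_nG+r_n$ with $r_n\perp G$, so that $|r_n|\le\kappa(P,P_n)|G_n|$. Then $1=c_n+\widetilde Kr_n$ and $G_n-G=r_n-(\widetilde Kr_n)G$. Hence
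$$
\|G_n-G\|_\infty\le\big(1+\|\widetilde K\|_\infty\|G\|_\infty\big)\,\kappa(P,P_n)\,\big(\|G\|_\infty+\|G_n-G\|_\infty\big),
$$
and it follows that $G_n\to G$.
\end{proof}

Part (3) guarantees $H^\infty$ stability of the perturbed loop. By Theorem~\ref{thm_nehari}, the nominal loop can be made BIBO stable with a margin arbitrarily close to the optimal one.

\begin{corollary}\label{cor_margin}
For $P\in\mS(\calM)$,
$$
\sup\big\{\mu_{P,C}:C\in\mS(\calM),\ H(P,C)\in\calM^{2\times2}\big\}=\sup\big\{\mu_{P,C}:C\in\mS(H^\infty)\big\}.
$$
\end{corollary}

\begin{proof}
Take $G$ and $\widetilde K_0$ over $\calM$ with $\widetilde K_0G=1$. For $R=\calM$ or $R=H^\infty$, the controllers in $\mS(R)$ that stabilize $P$ over $R$ are given by the rows $\widetilde K=\widetilde K_0+q\widetilde G$ with $q\in R$. At most one $q$ makes the denominator vanish, and omitting it does not affect the suprema. Since $G$ and $\widetilde G^*$ are orthogonal and of equal length,
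$$
\mu_{P,C}^{-2}=\big\|\,|G||\widetilde K|\,\big\|_\infty^2=1+\big\|\widetilde K_0\widetilde G^*+q|G|^2\big\|_\infty^2 .
$$
Let $\delta>0$. As $\operatorname{Re}(\overline{f_1}+f_2)=\operatorname{Re}(f_1+f_2)$, there is a $g\in\calM$ with $\|\operatorname{Re}g-\log|G|^2\|_\infty<\delta$. Put $F=e^g\widetilde K_0\widetilde G^*/|G|^2\in\calB$. The last norm in the display is within a factor $e^{\pm\delta}$ of $\|F+e^gq\|_\infty$. Since $e^g\in\inv\calM$, Theorem~\ref{thm_nehari} shows that $\|F+e^gq\|_\infty$ has the same infimum over both rings. Let $\delta\to0$.
\end{proof}

\begin{remark}
No metric inducing the gap topology on $\mS(\calM)$ can make BIBO stability of the loop robust. Indeed, by \cite{WiePit} there is a noninvertible measure $m$ with $\inf|\widehat m|>0$. For small $c>0$, the function $1-c|\widehat m|^2$ has supremum norm less than $1$, but it is the transform of a measure of spectral radius at least $1$. The spectral radius is continuous in a commutative Banach algebra. So truncating, translating and multiplying by a scalar yields an $f\in\calM$ with $\|f\|_\infty<1$ and $1-f\notin\inv\calM$. Then $f^n\to0$ in the gap topology and $H(0,1)\in\calM^{2\times2}$, while $1-f^n\notin\inv\calM$ for every $n\ge1$.
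\end{remark}

\section{Nonexistence of a $\nu$-metric over $\calM_p$ for $1<p<\infty$}\label{sec_Lp}

Put $B(s)=e^{-s}$ and $b(s)=\frac{1-s}{1+s}$. Nestoridis \cite{Nes} showed that $B$ and $Bb$ lie in the same component of the set of inner functions. We need an $L^p$-stable version of this phenomenon, in which the intermediate functions need not be inner.

\begin{lemma}\label{lem_path}
Let $1<p<\infty$. There are a $c>0$ and a $\|\cdot\|_\infty$-continuous path $(f_r)_{0\le r\le1}$ in $\calM_p$ with $f_0=B$, $f_1=Bb$ and $|f_r|\ge c$ on the imaginary axis.
\end{lemma}

\begin{proof}
The function $S(s)=e^{-s}\int_0^1t^{-1}\sinh(st)\,dt$ is the transfer function of the causal operator
$$
g\mapsto\tfrac12\,\mathrm{p.v.}\!\int_{-1}^1g(\cdot-1+t)\,\frac{dt}t .
$$
This is a delayed truncated Hilbert transform, so $S\in\calM_p$ by the theorem of M.~Riesz. We have $S(iy)=ie^{-iy}\Si(y)$, where $\Si(y)=\int_0^yt^{-1}\sin t\,dt$ has the sign of $y$ and tends to $\pm\pi/2$ at $\pm\infty$. Set
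$$
f_r=(1-r)B+rBb-r(1-r)S .
$$
The function $e^{iy}f_r(iy)$ extends continuously to $[0,1]\times[-\infty,\infty]$. It has modulus $1$ if $r\in\{0,1\}$ or $y=0$. At every other point its imaginary part
$$
-\frac{2ry}{1+y^2}-r(1-r)\Si(y)
$$
is nonzero. Compactness gives $c$.
\end{proof}

\begin{theorem}
For $1\le p<\infty$ the following are equivalent:
\begin{enumerate}
\item $p=1$;
\item $d_T$ is a metric on $\mS(\calM_p)$;
\item the gap topology on $\mS(\calM_p)$ is induced by a metric $d$ such that $d(P_1,P_2)\in\{\kappa(P_1,P_2),1\}$ for all $P_1,P_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm_metric}, (1) implies (2) and (3). Let $p>1$, and suppose that (2) or (3) holds. In case (2) put $d=d_T$. In either case $d$ is a metric with values $\kappa$ or $1$, and it is continuous in the gap topology; in case (2) this follows from \eqref{eq_gap_dT}.

Fix $0<\eps<\min\{\frac18,\frac c2\}$. We will join the pair $(\eps,\eps/b)$ to a pair of equal plants, by a path of pairs in $\mS(\calM_p)$ along which $\kappa\le\frac12$. Put
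$$
P_1=\eps+B^2,\qquad P_2=\eps/b+B^2,\qquad N_r=\eps+Bf_r .
$$
Then $|N_r|\ge c/2$ on the imaginary axis. Consider in succession the following three families of numerators and denominators:
$$
\begin{array}{ll}
\big(N_1,\ b-\lambda bN_1/\eps\big),&\lambda\text{ from $0$ to $1$},\\[2pt]
\big(N_r,\ -f_r^2/\eps\big),&r\text{ from $1$ to $0$},\\[2pt]
\big(N_0,\ (\lambda N_0-B^2)/\eps\big),&\lambda\text{ from $0$ to $1$}.
\end{array}
$$
They form a continuous path from $(N_1,b)$, which represents $P_2$, to $(N_0,1)$, which represents $P_1$. The middle family is coprime over $\calM_p$, because
$$
(\eps-Bf_r)N_r+B^2f_r^2=\eps^2 .
$$
The other two arise from its endpoints by adding multiples of the numerator to the denominator, so they are coprime too. No denominator vanishes identically. We thus have a path of plants $P$ from $P_2$ to $P_1$, along which $\|1/P\|_\infty\le L$ for some $L\ge1$.

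Now move the pair $(\eps,\eps/b)$ in three stages, estimating $\kappa$ by \eqref{eq_kappa}. First add $\tau B^2$ to both plants, with $\tau$ going from $0$ to $1$. Here $\kappa\le2\eps$, and we reach $(P_1,P_2)$. Next multiply both plants by a factor growing from $1$ to $4L$. Here $\kappa\le2\eps/(1-\eps)^2\le\frac12$. Finally follow the pairs $(4LP_1,4LP)$ along the path just constructed. Here $\kappa\le2L/(4L)=\frac12$.

Along the whole path $d$ is continuous, takes values in $[0,\frac12]\cup\{1\}$, and ends at $0$. It therefore never equals $1$, and so
\begin{equation}\label{eq_close}
d(\eps,\eps/b)=\kappa(\eps,\eps/b)\le2\eps .
\end{equation}
For the columns $G_1=(\eps,1)^\top$ and $G_2=(\eps,b)^\top$ we have $G_1^*G_2=\eps^2+b$, which has a zero in the right half plane. So $d_T(\eps,\eps/b)=1$, and this excludes (2). In case (3), \eqref{eq_close} shows that $\eps/b\to0$ in the gap topology as $\eps\to0$. But a column close to $(0,1)^\top$ has an invertible denominator, while $\eps/b\notin H^\infty$. This excludes (3).
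\end{proof}

\begin{remark}
Our results concern plants with one input and one output, and the proof of Theorem~\ref{thm_WH} depends on the symbol being scalar. The theorem does not extend to matrix symbols by taking determinants: $\operatorname{diag}(e^{-iy},e^{iy})$ has determinant $1$, but its Toeplitz operator is not Fredholm. We do not know a description of the Fredholm Wiener--Hopf operators on $L^2$ with matrix measure kernels.
\end{remark}

\end{document}
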